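# The Price of Non-stationary Constraints in Markov Decision Processes Is the Cancellation of a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In *constrained Markov decision processes* (CMDPs) with non-stationary rewards and costs, known bounds on regret and *positive* constraint violation are of order $\sqrt T+C$, where the corruption $C$ is the distance from a stationary instance. These bounds are vacuous when the costs keep moving by a constant amount, even if the set of safe policies never changes. We show that $C$ can be replaced by the *cancellation* $W$, the largest amount by which the violations of one fixed policy are offset by its slack in other episodes. Always $W\le C$, and $W$ can be zero while $C=\Theta(T)$.

Our algorithms handle adversarial rewards, unknown transitions and noisy *bandit* feedback. When $W$ is known, we obtain $\tilde{\mathcal O}(\sqrt T)$ regret and $\tilde{\mathcal O}(\sqrt T+W)$ positive violation without Slater's condition. When $W$ is *unknown*, we obtain $\tilde{\mathcal O}(\sqrt T+W)$ for both under a margin condition, which cannot be dropped. A lower bound built from an arbitrary cost sequence shows that $W$ has to be paid.

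## 1 Introduction

In an episodic CMDP, a learner collects rewards while keeping some expected costs below given thresholds. Suppose that the costs are adversarial and the benchmark is the best policy that satisfies the constraints *on average*. Then regret and violation cannot both be sublinear (Mannor et al., 2009). Stradi et al. (2024a) gave a quantitative way around this obstacle. They attain $\tilde{\mathcal O}(\sqrt T+C)$ regret and positive violation, where $C$ is the total $\ell_1$ distance of the mean rewards and costs from fixed vectors.

The corruption charges for every change in the costs, whether or not it bears on safety. Consider an advertiser with a return-on-investment constraint. The expected overspend of a policy is the day's traffic times an overspend per unit of traffic. If traffic varies and is unobserved, then $C$ is linear in $T$. Yet the safe policies are the same every day. This suggests the following question.

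*Does non-stationarity cost anything when no policy changes from safe to unsafe? More generally, which part of the corruption must be paid for?*

### 1.1 Original contributions

The two metrics of Stradi et al. (2024a) contain an asymmetry. The benchmark may offset a violation in one episode with slack in another, while the learner may not. We define the cancellation $W$ as the largest such offset available to a fixed policy, and we show that it answers the question. Below, $d$ is the number of state-action pairs, $L$ the horizon and $m$ the number of constraints. Polynomial factors in front of $\sqrt T$ are omitted.

- **Known $W$.** The algorithm `AEW` has $\tilde{\mathcal O}(\sqrt T)$ regret and $\tilde{\mathcal O}(\sqrt T+dW)$ positive violation, for arbitrary rewards and without Slater's condition. In particular, both are $\tilde{\mathcal O}(\sqrt T)$ whenever each constraint has a fixed safe set.
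- **Unknown $W$.** Suppose that some policy has a known margin $\rho$ in every episode. The meta-procedure `Lag-Audit` has regret $2mLW/\rho+\tilde{\mathcal O}(\sqrt T/\rho)$ and positive violation $\tilde{\mathcal O}(\sqrt T+d^2W)$. If the margin holds only on average, both are $\tilde{\mathcal O}(\sqrt T+C_G)$, where $C_G$ is the corruption of the costs alone.
- **Lower bounds.** Every cost sequence, after damping some of its episodes, forces regret plus violation to be at least $W$. The factor $d$ for known $W$ is necessary already with two actions. For unknown $W$, the term $W/\rho$ is necessary, and a margin on average is not enough.

The difficulty is that $W$ concerns one *fixed* policy, while a learner facing adversarial rewards keeps changing policy. Its positive violation is also not observable through the noise. Our main tool is a no-regret algorithm with only $\tilde{\mathcal O}(d)$ phases. Within a phase, every iterate lies deep inside one fixed distribution over policies. The learner therefore pays the cancellation of a fixed policy only a constant number of times per phase.

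Two limitations should be stated. Our polynomial factors in front of $\sqrt T$ are larger than those of Stradi et al. (2024a). We also analyze the algorithms with exact log-concave integrals, and we prove no running-time bound.

### 1.2 Related works

With stationary costs, $\tilde{\mathcal O}(\sqrt T)$ regret and positive violation are known for stochastic rewards (Efroni et al., 2020) and adversarial rewards (Stradi et al., 2024b). These instances have $W=0$.

The closest works are Stradi et al. (2024a, 2026). The first introduces the model and the positive Lagrangian used in Section 4. Its bounds grow with the corruption of both rewards and costs. The second removes the reward corruption in multi-armed bandits, assuming a margin in every round. For unknown corruption, it obtains $\tilde{\mathcal O}(\sqrt T+C_G)$ regret under full feedback on the costs and $\tilde{\mathcal O}(\sqrt T+C_G\sqrt T)$ under bandit feedback. Unlike `Lag-Audit`, its algorithms do not take the margin as input. Neither work gives a sublinear bound in the advertising example.

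Another line of work compares with policies that are feasible in *every* episode, and observes the costs exactly and in full (Sinha and Vaze, 2024; Yu et al., 2026). Aggarwal (2026) shows that, with noisy costs, regret and positive violation cannot both be sublinear even against this weaker benchmark. That construction has $W=\Theta(T)$. We borrow its device of hiding random signs in the noise for Theorem 6.

Several ingredients are taken from earlier work:

- continuous exponential weights (Cover, 1991), with a prior on the learning rate (Koolen and van Erven, 2015);
- cuts through the centroid (see Bertsimas and Vempala, 2004);
- the loss estimators of Neu (2015) and Jin et al. (2020);
- checking a guess of the corruption by low-probability exploration (Lykouris et al., 2018; Wei et al., 2022).

Our phases are related in spirit to the restarts that Bubeck et al. (2017) pay for with negative regret. We are not aware of an earlier use of $W$, or of the phase structure in Lemma 2.

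## 2 Preliminaries

### 2.1 Constrained Markov decision processes

We use the model of Stradi et al. (2024a). The finite state space $X$ has layers $X_0,\dots,X_L$, the first and last being singletons. The finite action set is $A$, and an unknown kernel $P$ moves from each layer to the next. Vectors are indexed by the $d=(|X|-1)|A|$ non-terminal state-action pairs.

An adversary fixes reward and cost distributions for each of $T\ge2$ episodes. In episode $t$, vectors $r_t,g_{t,1},\dots,g_{t,m}\in[0,1]^d$ are drawn from them, independently of the past and of the current trajectory. The learner runs a policy $\pi_t$ and sees these vectors only at the visited pairs. The thresholds $\alpha_i\in[0,L]$ are known.

We write $\ell_t=\mathbf 1-r_t$ for the loss. A *signal* $f$ is one of $\ell,g_1,\dots,g_m$, and $\bar f_t=\mathbb E[f_t]$.

### 2.2 Occupancy measures

The occupancy measure $q^{P,\pi}(x,a)$ is the probability that $\pi$ visits $(x,a)$ under $P$. These vectors have $\ell_1$ norm $L$ and form a polytope $\Delta(P)$. An occupancy measure $q$ is generated by the policy $\pi^q(a|x)\propto q(x,a)$. We set $q_t=q^{P,\pi_t}$. The *excess cost* of a vector $q\in\mathbb R^d$ is
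$$h_{t,i}(q)=\bar g_{t,i}^\top q-\alpha_i .$$

### 2.3 Performance metrics and cancellation

Call $q\in\Delta(P)$ *feasible on average* if $\sum_t h_{t,i}(q)\le0$ for all $i$. We assume that such a $q$ exists, and let $q^*$ be one with the largest total mean reward. Regret and positive violation are
$$R_T=\sum_{t=1}^T\bar\ell_t^\top(q_t-q^*),\qquad V_T=\max_i\sum_{t=1}^T[h_{t,i}(q_t)]^+ .$$
The corruption of the costs is $C_G=\min_{g_1,\dots,g_m}\sum_t\max_i\|\bar g_{t,i}-g_i\|_1$. The corruption $C$ is the larger of $C_G$ and its analogue for rewards.

**Definition 1 (Cancellation).**
$$W=\max_{i}\ \max_{q\in\Delta(P)}\ \min\Big\{\sum_{t=1}^T[h_{t,i}(q)]^+,\ \sum_{t=1}^T[-h_{t,i}(q)]^+\Big\}.$$

In Section 4 the learner is also given a number $\rho\in(0,L]$. Its *shortfall* is
$$S=\min_{q\in\Delta(P)}\ \max_i\ \max_J\ \sum_{t\in J}\big(h_{t,i}(q)+\rho\big),$$
where $J$ ranges over intervals of episodes, including the empty one. Thus $S=0$ exactly when some policy has margin $\rho$ in every episode.

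**Lemma 1.**

1. For all $q\in\Delta(P)$, all $i$ and all $J\subseteq[T]$, we have $\sum_{t\in J}[h_{t,i}(q)]^+\le\big[\sum_{t\in J}h_{t,i}(q)\big]^++W$.
2. $W\le C_G$, and $\sum_t\max_i[h_{t,i}(q^*)]^+\le\min\{mW,2C_G\}$.
3. If some policy has margin $\rho$ on average, then $S\le2C_G$.

**Remark 1 (When the cancellation vanishes).** We have $W=0$ exactly when no policy strictly satisfies a constraint in one episode and violates it in another. An example is $h_{t,i}=c_{t,i}h_i$ with arbitrary unobserved factors $c_{t,i}\ge0$. Empirical means are already unreliable here. Different pairs are visited at different times, so they are rescaled by different factors.

## 3 Learning when $W$ is known: A few anchors are enough

This section presents *anchored exponential weights* (`AEW`). It takes a tolerance $\theta\ge0$, which should be thought of as a bound on $W$. It is also the subroutine of Section 4.

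### 3.1 `AEW`: anchored exponential weights

Given $\delta\in(0,1)$, set
$$\iota=\ln\frac{10(m+1)dT^2}{\delta},\qquad \gamma=\frac1{\sqrt T},\qquad \varepsilon=\frac{\gamma}{dT},\qquad \kappa=2L\iota\sqrt T,$$
$$D=d\ln\frac2\varepsilon+(d+1)\ln T+1=\mathcal O(d\iota),\qquad \Gamma=c_0(L^2+|X|)\,d\,\iota^2\sqrt T .$$
Here $c_0$ is an absolute constant, large enough for Lemma 4 and for $100D\kappa\le\Gamma$. From now on, $\mathcal O(\cdot)$ hides only absolute constants.

**Estimates.** Let $n_t(x,a)$ count visits before episode $t$, and let $\hat P_t$ be the empirical kernel. For $x\in X_k$, put
$$b_t(x,a)=\min\Big\{2,\ 2\sqrt{|X_{k+1}|\,\iota/\max\{1,n_t(x,a)\}}\Big\}.$$
Let $\mathcal P_t$ be the set of kernels $P'$ with $\|P'(\cdot|x,a)-\hat P_s(\cdot|x,a)\|_1\le b_s(x,a)$ for all pairs and all $s\le t$. The union $\Delta(\mathcal P_t)$ of their occupancy polytopes is a polytope, since $\mathcal P_t$ is a product of polytopes over the pairs. We give it an interior by setting
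$$Q_t=\Delta(\mathcal P_t)+[0,\varepsilon]^d\subseteq[0,2]^d .$$
The sets $Q_t$ decrease with $t$.

To *play* a point $p_t\in Q_t$ means to pick $\hat q_t\in\Delta(\mathcal P_t)$ with $p_t-\hat q_t\in[0,\varepsilon]^d$ and to run $\pi_t=\pi^{\hat q_t}$. (If $Q_t$ is empty, the learner acts arbitrarily.) With $\mathbb I_t$ the indicator of the visited pairs, define
$$u_t(x,a)=\gamma+\max_{P'\in\mathcal P_t}q^{P',\pi_t}(x,a),\qquad \hat f_t(x,a)=\frac{f_t(x,a)\,\mathbb I_t(x,a)}{u_t(x,a)},$$
and $\hat h_{t,i}(p)=\hat g_{t,i}^\top p-\alpha_i$. By construction,
$$p_t\le u_t,\qquad \hat f_t^\top p_t\le L,\qquad \|\hat f_t\|_1\le L\sqrt T. \tag{1}$$

**Weights on a cone.** For a convex set $F\subseteq[0,2]^d$, consider the convex set
$$K_\eta(F)=\{(\lambda,\lambda p):0<\lambda\le\eta,\ p\in F\}\subset\mathbb R^{d+1}.$$
The coordinate $\lambda$ acts as a learning rate. We extend every function $Z$ of $p$ to the cone by $Z(\lambda,\lambda p)=\lambda Z(p)$. Affine functions become linear, and convex functions stay convex. Define the potential
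$$\Phi_\eta(F,Z)=\frac{\int_{K_\eta(F)}e^{-Z(v)}\,dv}{\operatorname{vol}K_\eta([0,2]^d)} .$$
Let $\mu_\eta(F,Z)$ be the probability measure on $K_\eta(F)$ with density proportional to $e^{-Z}$. It is log-concave when $Z$ is convex. Its mean has the form $(\lambda,\lambda p)$ with $p\in F$, and we call $p$ its *center*.

**Algorithm 1: `AEW`.** Input: a tolerance $\theta$ and a first episode $t_0$. Set $\eta=1/(80L\sqrt T)$. For $t=t_0,t_0+1,\dots$:

1. Let $F_t$ be the set of $p\in Q_t$ such that $\sum_{\tau\in J}\hat h_{\tau,i}(p)\le\theta+\kappa$ for all $i$ and all intervals $J\subseteq[t_0,t-1]$.
2. Let $Z_t(p)=\sum_{\tau=t_0}^{t-1}\hat\ell_\tau^\top(p-y_\tau)$ and $\Phi_t=\Phi_\eta(F_t,Z_t)$. If $\Phi_t<e^{-D}$, stop.
3. If $t=t_0$ or $\Phi_t\le0.99\,\Phi_s$, begin a new *phase* and set $s\leftarrow t$.
4. Propose the center $y_t$ of $\mu_t=\mu_\eta(F_t,\,2Z_t-Z_s)$.

When `AEW` runs alone, $t_0=1$ and the learner plays $p_t=y_t$. The analysis only needs $p_t\ge y_t/2$.

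The distinctive step is the exponent $2Z_t-Z_s$, which counts the losses of the current phase twice. With this exponent, any appreciable movement away from the *anchor* $\mu_s$ lowers the potential by a constant factor. This can happen only $\mathcal O(D)$ times.

### 3.2 Theoretical guarantees of `AEW`

The proofs are in Appendix B. We begin with the structural property.

**Lemma 2.** If $p_t\ge y_t/2$ throughout a run of `AEW`, then the run has at most $1+100D$ phases. For every episode $t$ of a phase beginning at $s$, the total variation distance between $\mu_t$ and $\mu_s$ is at most $1/5$. Moreover, $\Phi_t\le2$ during the run and at the episode following it.

**Theorem 1.** With probability at least $1-\delta$, the positive violation of `AEW`, up to episode $T$ or until it stops, is
$$\mathcal O\big(\Gamma+d\iota\,(\theta+W)\big).$$

By Lemma 2 and Grünbaum's inequality, every halfspace containing the mean of $\mu_t$ has constant probability under the anchor. Hence, whatever the hidden cost of episode $t$ is, the violation of $y_t$ is at most a constant times that of a random point of the anchor. That point is fixed for the whole phase. Its positive violation therefore exceeds its signed violation by at most $W$, and the signed violation can be estimated.

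**Theorem 2.** Suppose that $\theta\ge\max_i\sum_t[h_{t,i}(q^*)]^+$, which holds if $\theta\ge W$. On the event of Theorem 1, `AEW` never stops and
$$R_T\le2\Gamma .$$

Indeed, a small cube at $q^*$ is never removed from $F_t$. A large regret against this cube would make the potential exceed $2$.

## 4 Learning when $W$ is *not* known: Auditing with the positive Lagrangian

If $\theta$ is too small, `AEW` may discard $q^*$ for good. The meta-procedure `Lag-Audit` detects when this matters and then doubles $\theta$. Like the meta-procedure of Stradi et al. (2024a), it takes a margin $\rho$ as input.

### 4.1 `Lag-Audit`: testing the tolerance

The auditor keeps weights on all of $Q_t$. It scores a point by its loss relative to `AEW`, plus a penalty on the positive part of its estimated excess cost. It explores a single *probe* at a time, and it restarts `AEW` whenever the probe changes.

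**Algorithm 2: `Lag-Audit`.** Input: $\rho$. Set $\Lambda=2L/\rho$, $\eta'=1/(1000\Lambda\Gamma)$ and $\theta=1$.

1. *New epoch.* Set $Y\leftarrow0$ and $j\leftarrow0$.
2. *New block*, beginning at episode $s$. Let $(\lambda^\diamond,\lambda^\diamond p^\diamond)$ be the mean of $\nu=\mu_{\eta'}(Q_s,Y)$. Set $\omega=\lambda^\diamond/(2\eta')\le1/2$. Start a fresh copy of `AEW` with tolerance $\theta$.
3. In episode $t$, get the proposal $y_t$ and play $p_t=(1-\omega)y_t+\omega p^\diamond$. Then, with $J=[s,t]$, set
$$U_J(p)=\sum_{\tau\in J}\hat\ell_\tau^\top(p-y_\tau),\qquad H_J(p)=\max_i\Big[\sum_{\tau\in J}\hat h_{\tau,i}(p)\Big]^+,\qquad Y'=Y+U_J+\Lambda H_J .$$
4. Call the block *complete* if $p^\diamond\notin Q_{t+1}$, or $\lambda^\diamond U_J(p^\diamond)>1$, or $\lambda^\diamond\Lambda H_J(p^\diamond)>2$. In that case, set $j\leftarrow j+1$.
5. Raise an *alarm* if `AEW` would stop at $t+1$, or if $\Phi_{\eta'}(Q_{t+1},Y')>2\cdot0.8^j$. After an alarm, double $\theta$ and go to step 1.
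6. Otherwise, if the block is complete, set $Y\leftarrow Y'$ and go to step 2. If it is not, go to step 3.

### 4.2 Theoretical guarantees of `Lag-Audit`

The proofs are in Appendix C. The first step is to rule out false alarms.

**Lemma 3.** With probability at least $1-\delta$, no alarm is raised in an epoch with $\theta\ge W+S$.

On any block, a policy can be made nearly feasible by mixing it with a policy that has a margin. The penalty pays for the reward lost in doing so, and `AEW` competes with the mixture. Thus the auditor's total weight barely grows, and each completed block removes a constant fraction of it.

**Theorem 3.** For every input $\rho\in(0,L]$, with probability at least $1-\delta$, `Lag-Audit` attains
$$V_T=\mathcal O\big(d\iota^2\,\Gamma+d^2\iota^3(W+S)\big).$$

**Theorem 4.** On the same event, simultaneously for all $q\in\Delta(P)$,
$$\sum_{t=1}^T\bar\ell_t^\top(q_t-q)\le\frac{2L}{\rho}\sum_{t=1}^T\max_i[h_{t,i}(q)]^++\mathcal O\Big(\frac{L}{\rho}\,d\iota^2\,\Gamma\Big).$$
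In particular, $R_T\le\frac{2L}\rho\min\{mW,2C_G\}+\mathcal O(Ld\iota^2\Gamma/\rho)$.

With a margin in every episode, $S=0$ and both bounds depend on the non-stationarity only through $W$. Under the assumption of Stradi et al. (2024a), a margin on average, Lemma 1 gives $W+S\le3C_G$. Both bounds are then $\tilde{\mathcal O}(\sqrt T+C_G)$ for arbitrary rewards under bandit feedback.

## 5 Lower bounds: The cancellation must be paid

The proofs are in Appendix D. To *damp* a cost sequence means to replace $\bar g_{t,i}$ by $c_{t,i}\bar g_{t,i}+(1-c_{t,i})\frac{\alpha_i}L\mathbf 1$, with $c_{t,i}\in[0,1]$. This multiplies $h_{t,i}$ by $c_{t,i}$ on $\Delta(P)$. It makes no safe policy unsafe in any episode, and it does not increase $W$.

**Theorem 5.** Take any CMDP and any cost sequence with cancellation $W$. There are a damping and a reward sequence under which every sequence of policies has $R_T+V_T\ge W$.

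Consider the class of all dampings of a given sequence that are feasible on average, with arbitrary rewards. By Theorems 1, 2 and 5, the best guarantee on $R_T+V_T$ over this class lies between $W$ and $\mathcal O(\Gamma+d\iota W)$. The next result shows that the factor $d$ is needed in general.

**Theorem 6.** Let $L$ divide $T$, and let $0<w\le T/(2L)$. There is a family of instances with $m=1$, $|A|=2$, $d=2L$ and $W\le w$ with the following property. Any algorithm with $\mathbb E R_T\le T/4$ on the whole family has $\mathbb E V_T\ge dw/16$ on some member.

Finally, we turn to unknown $W$. Take $L=m=1$, $\alpha=1/2$, and two actions with rewards $0$ and $1$. Fix $0<\beta\le\sigma\le1/2$ and $n\le T/2$. Two instances have the following deterministic excess costs.

| Instance | Episodes $t\le n$ | Episodes $t>n$ | Cancellation |
|---|---|---|---|
| 0 | $(-\beta,\beta)$ | $(-\sigma,\sigma)$ | $0$ |
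| 1 | $(-\beta,\beta)$ | $(-\sigma,-\sigma)$ | $W_1=\beta n$ |

**Theorem 7.** Every algorithm, even with full feedback, satisfies $\mathbb E_1R_T\ge(W_1-\mathbb E_0V_T)/(2\beta)$.

With $\beta=\sigma=\rho$, both instances have $S=0$ and instance 0 is stationary. Hence the coefficient $2/\rho$ of $W$ in Theorem 4 is optimal within a factor of four when $L=m=1$. By contrast, Theorem 2 has no such term.

With $\sigma=1/2$, $n=T/2$ and $\beta=T^{-1/4}$, both instances have margin $1/4$ on average. An algorithm with $\tilde{\mathcal O}(\sqrt T)$ violation on instance 0 then has linear regret on instance 1, although $W_1\le T^{3/4}$. So the term $S$ in Theorem 3 cannot be dropped.

# Appendix

Appendix A proves Lemma 1 and the confidence bounds. Appendices B and C treat known and unknown cancellation. Appendix D proves the lower bounds. Appendix E states the three published facts that we use.

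## A Cancellation and confidence bounds

**Proof of Lemma 1.** For real numbers $z_t$,
$$\sum_{t\in J}[z_t]^+-\Big[\sum_{t\in J}z_t\Big]^+=\min\Big\{\sum_{t\in J}[z_t]^+,\sum_{t\in J}[-z_t]^+\Big\}.$$
The right side increases with $J$. This gives part 1, and with it the bound $mW$ in part 2.

Let the vectors $g_i^\circ$ attain $C_G$. If $g_i^{\circ\top}q\le\alpha_i$, then $[h_{t,i}(q)]^+\le\|\bar g_{t,i}-g_i^\circ\|_1$ for all $t$. Otherwise the same bound holds for $[-h_{t,i}(q)]^+$. Hence $W\le C_G$.

Finally, suppose that $q$ has average margin $\rho\ge0$. Then
$$h_{t,i}(q)+\rho\le\Big\|\bar g_{t,i}-\frac1T\sum_\tau\bar g_{\tau,i}\Big\|_1\le\max_{i'}\|\bar g_{t,i'}-g_{i'}^\circ\|_1+\frac{C_G}T .$$
The right side sums to $2C_G$ over $t$. This proves part 3. Taking $q=q^*$ and $\rho=0$ completes part 2. ∎

For $p\in\mathbb R^d$, let $p^\sharp$ be an $\ell_1$-nearest point of $\Delta(P)$. With coordinatewise division, define
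$$\xi_t=\frac{u_t-q_t+\gamma\mathbf 1}{u_t}+4Lb_t,\qquad e_J=3\iota\sqrt T\,\mathbf 1+\sum_{t\in J}\xi_t .$$
Every $p\in Q_t$ has $L\le\|p\|_1\le2L$, so $3\iota\sqrt T\,\mathbf 1^\top p\le3\kappa$.

**Lemma 4.** For any rule that chooses $p_t\in Q_t$ from the past, the following event $\mathcal E$ has probability at least $1-\delta$. For all $t\le T+1$ we have $P\in\mathcal P_t$, so that the vectors $\xi_t$ are nonnegative. Moreover, for all intervals $J$, signals $f$ and constraints $i$:

**(a)** If $q\in\Delta(P)$ and $p\in q+[0,\varepsilon]^d$, then $\sum_{t\in J}\hat f_t^\top p\le\sum_{t\in J}\bar f_t^\top q+\kappa$.

**(b)** If $p\in Q_t$ for all $t\in J$, then
$$\sum_{t\in J}\bar f_t^\top p^\sharp\le\sum_{t\in J}\hat f_t^\top p+e_J^\top p, \tag{2}$$
$$\sum_{t\in J}[h_{t,i}(p)]^+\le W+\Big[\sum_{t\in J}\hat h_{t,i}(p)\Big]^++e_J^\top p. \tag{3}$$

**(c)** Each of $\sum_{t=1}^T\xi_t^\top p_t$, $\ \sum_{t=1}^T\|p_t-q_t\|_1$ and $\sum_{t=1}^T(\bar\ell_t^\top q_t-\hat\ell_t^\top p_t)$ is at most $\Gamma$.

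*Proof.* **Transitions.** By Fact 3 and a union bound over pairs and counts, $P$ lies in all the $\mathcal P_t$ except with probability $dTe^{-\iota}$. All the martingales below are stopped when this fails.

Two kernels $P',P''\in\mathcal P_t$ differ by at most $2b_t(x,a)$ in $\ell_1$ at each pair. Induction over layers therefore gives, for every $\pi$ and $k$,
$$\sum_{x\in X_k}\big|q^{P',\pi}(x)-q^{P'',\pi}(x)\big|\le2b_t^\top q^{P',\pi}, \tag{4}$$
where $q(x)=\sum_aq(x,a)$.

**Signals.** Fix a pair and omit it from the notation. We have $q_t\le u_t-\gamma$ and $0\le\gamma\hat f_t\le1$. Using $e^z\le1+z+z^2$ for $z\le1$, and conditioning on the past,
$$\mathbb E\,e^{\gamma\hat f_t}\le1+\gamma\bar f_t\frac{q_t}{u_t}\Big(1+\frac\gamma{u_t}\Big)\le e^{\gamma\bar f_t},$$
$$\mathbb E\,e^{-\gamma\hat f_t}\le1-\gamma\bar f_t\frac{q_t}{u_t}+\frac{\gamma^2}{u_t}\le\exp\Big(-\gamma\bar f_t+\gamma\,\frac{u_t-q_t+\gamma}{u_t}\Big).$$
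Apply Markov's inequality to the resulting supermartingales and take a union bound. Except with probability $2(m+1)dT^2e^{-\iota}$, for all $J$ and $f$ we have, coordinatewise,
$$\sum_{t\in J}(\hat f_t-\bar f_t)\le\iota\sqrt T\,\mathbf 1,\qquad \sum_{t\in J}(\bar f_t-\hat f_t)\le e'_J:=\iota\sqrt T\,\mathbf 1+\sum_{t\in J}\frac{u_t-q_t+\gamma\mathbf 1}{u_t}. \tag{5}$$

**Part (a).** Use the first bound in (5) at $q$. By (1), the remainder satisfies $\sum_t\hat f_t^\top(p-q)\le LT^{3/2}\varepsilon\le1$.

**Part (b).** Let $z=|J|\,\|p-p^\sharp\|_1$. By (4), $\|p-p^\sharp\|_1\le d\varepsilon+2Lb_t^\top p$ for every $t\in J$. Hence $2z\le(e_J-e'_J)^\top p$. By (5),
$$\sum_{t\in J}\bar f_t^\top p^\sharp\le\sum_{t\in J}\hat f_t^\top p+e_J'^\top p+z,$$
which gives (2). The same inequality and Lemma 1 give (3):
$$\sum_{t\in J}[h_{t,i}(p)]^+\le z+W+\Big[\sum_{t\in J}h_{t,i}(p^\sharp)\Big]^+\le W+\Big[\sum_{t\in J}\hat h_{t,i}(p)\Big]^++e_J'^\top p+2z .$$

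**Part (c).** Summing over the visits to each pair and using Cauchy–Schwarz,
$$\sum_tb_t^\top\mathbb I_t\le6\sum_k\sqrt{|X_k||X_{k+1}||A|T\iota}=\mathcal O(d\sqrt{T\iota}).$$
By Azuma's inequality, $\sum_tb_t^\top q_t=\mathcal O(d\sqrt{T\iota})$ except with probability $e^{-\iota}$. From (4), $p_t\le u_t$ and $b_t\le2$, we get
$$\|p_t-q_t\|_1\le d\varepsilon+2Lb_t^\top q_t,\qquad \|u_t-q_t\|_1\le d\gamma+2|X|\,b_t^\top q_t,$$
$$\xi_t^\top p_t\le\|u_t-q_t\|_1+d\gamma+4L\big(b_t^\top q_t+2\|p_t-q_t\|_1\big).$$
These bound the first two sums.

For the third, $\hat\ell_t^\top p_t$ lies in $[0,L]$, and its conditional mean is at least $\bar\ell_t^\top q_t-\|p_t-q_t\|_1-\|u_t-q_t\|_1$. Azuma's inequality applies again, with failure probability $e^{-\iota}$. The failure probabilities add up to less than $\delta$. ∎

Appendices B and C argue deterministically on $\mathcal E$.

## B Omitted proofs when the cancellation is known

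We first relate the potential to a single comparator.

**Lemma 5.** Suppose that $F$ contains a cube of side $\varepsilon$ on which $Z\le z$.

1. If $z\le T/\eta$, then $\Phi_\eta(F,Z)\ge e^{-D}$.
2. If $\Phi_\eta(F,Z)\le2$, then $z\ge-2D/\eta$.

*Proof.* The volume element on the cone is $\lambda^d\,d\lambda\,dp$. Thus $\Phi_\eta(F,Z)\ge(\varepsilon/2)^d\,\mathbb E e^{-\eta z\zeta}$, where $\zeta$ has density $(d+1)\zeta^d$ on $[0,1]$. For part 1, restrict to the event $\zeta\le1/T$, which has probability $T^{-(d+1)}$. For part 2, we may assume $z<0$. Jensen's inequality and $\mathbb E\zeta\ge1/2$ then give $(\varepsilon/2)^de^{-\eta z/2}\le2$. ∎

In particular, `AEW` does not stop at its first episode.

**Proof of Lemma 2.** Fix a phase beginning at $s$, and set $\Psi_t=\Phi_\eta(F_t,2Z_t-Z_s)$, so that $\Psi_s=\Phi_s$. For $t$ in the phase, let $\varphi=Z_{t+1}-Z_t$. On the cone,
$$\varphi(\lambda,\lambda p)=\lambda\hat\ell_t^\top p-\lambda\hat\ell_t^\top y_t .$$
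Both terms are nonnegative linear functions. They have the same mean under $\mu_t$, because $y_t$ is its center. By (1) and $y_t\le2p_t$, the second term is at most $2\eta L$. Applying Fact 2 to the first term, we obtain
$$\mathbb E_{\mu_t}\varphi=0,\qquad \varphi\ge-2\eta L,\qquad \mathbb E_{\mu_t}\varphi^2\le2(2\eta L)^2+(2\eta L)^2=12\eta^2L^2 .$$
Since $F_{t+1}\subseteq F_t$ and $4\eta L\le1$,
$$\Psi_{t+1}\le\Psi_t\,\mathbb E_{\mu_t}e^{-2\varphi}\le(1+48\eta^2L^2)\Psi_t .$$
Now $48\eta^2L^2T=0.0075$. So $\Psi_t\le1.01\,\Phi_s$ throughout the phase and at the episode following it.

At these episodes, Cauchy–Schwarz gives $\Phi_t^2\le\Psi_t\Phi_s$, and hence $\Phi_t\le1.01\,\Phi_s$. At the start of the $j$-th phase, $e^{-D}\le\Phi_s\le0.99^{j-1}$. This bounds the number of phases and proves $\Phi_t\le2$.

Within the phase, $\Phi_t\ge0.99\,\Phi_s$. The Hellinger affinity of $\mu_s$ and $\mu_t$ is therefore
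$$\int\sqrt{d\mu_s\,d\mu_t}=\frac{\Phi_t}{\sqrt{\Phi_s\Psi_t}}\ge\frac{0.99}{\sqrt{1.01}} .$$
Their total variation distance is at most $\sqrt{1-0.99^2/1.01}<1/5$. ∎

**Lemma 6.** In any run of `AEW` with $p_t\ge y_t/2$, for every $i$,
$$\sum_t[h_{t,i}(y_t)]^+=\mathcal O\big(\Gamma+D(\theta+W)\big).$$

*Proof.* Fix a phase $I$ beginning at $s$. Let $v_t=(\lambda_t,\lambda_ty_t)$ be the mean of $\mu_t$, and let $\varphi$ be any linear function. By Fact 1, the set $K_\eta(F_t)\cap\{\varphi\ge\varphi(v_t)\}$ has probability at least $1/e$ under $\mu_t$. By Lemma 2, it has probability at least $1/e-1/5>1/6$ under $\mu_s$. Therefore
$$[\varphi(v_t)]^+\le6\int_{K_\eta(F_t)}[\varphi]^+\,d\mu_s. \tag{6}$$

Taking coordinate functions gives $v_t\le6v_s$. Exchanging the two measures gives $v_s\le6v_t$. Hence $\lambda_s\le6\lambda_t$ and $y_s\le36y_t\le72p_t$.

Next take $\varphi$ to be the extension of $h_{t,i}$ in (6), divide by $\lambda_t$, and sum:
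$$\sum_{t\in I}[h_{t,i}(y_t)]^+\le\frac{36}{\lambda_s}\int\lambda\sum_{t\in I:\ p\in F_t}[h_{t,i}(p)]^+\ d\mu_s(\lambda,\lambda p). \tag{7}$$
For a fixed $p\in F_s$, the inner sum runs over an interval $[s,t']$, because the sets $F_t$ decrease. Since $p\in F_{t'}$, the estimated excess cost of $p$ on $[s,t'-1]$ is at most $\theta+\kappa$. Apply (3) on that interval, and bound the last term by $2L\le\kappa$. The inner sum is then at most $W+\theta+2\kappa+e_I^\top p$.

This bound is affine in $p$, so the right side of (7) is at most
$$36\big(W+\theta+2\kappa+e_I^\top y_s\big)\le36\Big(W+\theta+5\kappa+72\sum_{t\in I}\xi_t^\top p_t\Big).$$
Sum over the $\mathcal O(D)$ phases, using Lemma 4(c) and $D\kappa\le\Gamma$. ∎

**Lemma 7.** Suppose that `AEW` has run on $J=[t_0,t]$ with $p_\tau\ge y_\tau/2$. Suppose also that $q\in\Delta(P)$ satisfies $\sum_{\tau\in J}[h_{\tau,i}(q)]^+\le\theta$ for all $i$. Then `AEW` does not stop at $t+1$, and
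$$\sum_{\tau\in J}\big(\hat\ell_\tau^\top y_\tau-\bar\ell_\tau^\top q\big)\le\Gamma .$$

*Proof.* By Lemma 4(a), the cube $q+[0,\varepsilon]^d$ lies in $F_{t+1}$. By (1), $Z_{t+1}\le2LT^{3/2}\le T/\eta$ on it. Lemma 5 gives $\Phi_{t+1}\ge e^{-D}$.

By Lemma 4(a) again, $Z_{t+1}\le\sum_{\tau\in J}(\bar\ell_\tau^\top q-\hat\ell_\tau^\top y_\tau)+\kappa$ on the cube. Since $\Phi_{t+1}\le2$, Lemma 5 bounds the sum in the statement by $2D/\eta+\kappa\le81D\kappa\le\Gamma$. ∎

**Proof of Theorem 1.** We have $[h_{t,i}(q_t)]^+\le[h_{t,i}(p_t)]^++\|p_t-q_t\|_1$. Apply Lemmas 6 and 4(c) with $p_t=y_t$. ∎

**Proof of Theorem 2.** By Lemma 1, the positive violation of $q^*$ is at most $W$. Lemma 7 with $q=q^*$ shows inductively that the algorithm never stops. At $t=T$, add its bound to the third bound of Lemma 4(c). ∎

## C Omitted proofs when the cancellation is *not* known

We first record some properties of Algorithm 2. The function $Y$ is convex, so $\nu$ is log-concave. By step 4, $p^\diamond\in Q_t$ at every episode of its block, and so $p_t\in Q_t$. Also $p_t\ge y_t/2$ and $p_t\ge\omega p^\diamond$. For every interval $J$ within a block, Lemma 4(c) therefore gives
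$$\omega\,e_J^\top p^\diamond\le3\kappa+\Gamma\le2\Gamma. \tag{8}$$

By (1), $Y'\le2(1+\Lambda)LT^{3/2}\le T/\eta'$ on $[0,2]^d$. Lemma 5 gives $\Phi_{\eta'}(Q_{t+1},Y')\ge e^{-D}$. The alarm rule then implies that every epoch has $\mathcal O(D)$ blocks.

**Proof of Lemma 3.** Consider a block of an epoch with $\theta\ge W+S$, just after episode $t$. Put $J=[s,t]$ and $\mathrm{err}(p)=\Gamma+\Lambda e_J^\top p$.

*Step 1: no point gains much.* We claim that `AEW` does not stop at $t+1$, and that
$$U_J(p)+\tfrac\Lambda2H_J(p)\ge-\mathrm{err}(p)\qquad\text{for all }p\in Q_{t+1}. \tag{9}$$
Fix $p\in Q_{t+1}$, and let $q^\circ$ attain $S$. Define
$$z=H_J(p)+e_J^\top p,\qquad \sigma=\min\Big\{1,\frac z{\rho|J|}\Big\},\qquad q=(1-\sigma)p^\sharp+\sigma q^\circ .$$
By (2), $\sum_{\tau\in J}h_{\tau,i}(p^\sharp)\le z$ for every $i$. Hence
$$\sum_{\tau\in J}h_{\tau,i}(q)\le(1-\sigma)z+\sigma(S-\rho|J|)\le S .$$
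By Lemma 1, the positive violation of $q$ on $J$ is at most $W+S\le\theta$. Lemma 7 now shows that `AEW` does not stop. Together with (2), it also gives
$$\sum_{\tau\in J}\hat\ell_\tau^\top y_\tau\le\Gamma+\sum_{\tau\in J}\bar\ell_\tau^\top p^\sharp+\sigma L|J|\le\Gamma+\sum_{\tau\in J}\hat\ell_\tau^\top p+e_J^\top p+\tfrac\Lambda2z .$$
Since $1+\Lambda/2\le\Lambda$, this implies (9).

*Step 2: the potential barely grows.* Extend all functions to the cone. Then $\mathrm{err}$ is linear and nonnegative. By (8), its mean under $\nu$ is
$$\lambda^\diamond\Gamma+2\eta'\Lambda\,\omega\,e_J^\top p^\diamond\le5\eta'\Lambda\Gamma=\tfrac1{200}.$$
Fact 2 gives $\mathbb E_\nu e^{\mathrm{err}}\le1.01$. Now write
$$\frac{\Phi_{\eta'}(Q_{t+1},Y')}{\Phi_{\eta'}(Q_s,Y)}=\mathbb E_\nu\,\psi,\qquad \psi=\mathbf 1_{K_{\eta'}(Q_{t+1})}\,e^{-U_J-\Lambda H_J}.$$
By (9), $\psi\le e^{\mathrm{err}}$, so the ratio is at most $1.01$.

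*Step 3: a complete block shrinks the potential.* Suppose that the block is complete. Then there is a closed halfspace, containing the mean of $\nu$, on which $\psi\le e^{\mathrm{err}-1}$.

- If $p^\diamond\notin Q_{t+1}$, take an affine $\varphi$ that is negative on $Q_{t+1}$ and nonnegative at $p^\diamond$. On $\{v:\varphi(v)\ge0\}$ we have $\psi=0$.
- If $\lambda^\diamond U_J(p^\diamond)>1$, take $\{v:U_J(v)\ge1\}$.
- If $\lambda^\diamond\Lambda H_J(p^\diamond)>2$, take $\{v:\Lambda\sum_{\tau\in J}\hat h_{\tau,i}(v)\ge2\}$ for a maximizing $i$, and use (9).

By Fact 1, this halfspace has probability at least $1/e$. So the ratio is at most $1.01-(1-e^{-1})e^{-1}<0.8$.

By induction, $\Phi_{\eta'}(Q_s,Y)\le0.8^j$ at the start of every block of the epoch. Steps 1–3 then exclude both kinds of alarm. ∎

It follows that $\theta\le\max\{1,2(W+S)\}$ at all times. Since $W+S\le3LT$, there are $\mathcal O(\iota)$ epochs and $\mathcal O(\iota D)$ blocks.

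For a block $J$, let $J^-$ be $J$ without its last episode. Either $J^-$ is empty or the block was not complete after $J^-$. In both cases,
$$\omega\,U_{J^-}(p^\diamond)\le\frac1{2\eta'}=500\Lambda\Gamma,\qquad \omega\,H_{J^-}(p^\diamond)\le\frac1{\eta'\Lambda}=1000\,\Gamma. \tag{10}$$

**Proof of Theorem 3.** In every episode,
$$[h_{t,i}(q_t)]^+\le[h_{t,i}(y_t)]^++\omega[h_{t,i}(p^\diamond)]^++\|p_t-q_t\|_1 .$$
Over one block, the first term sums to $\mathcal O(\Gamma+D(W+S))$ by Lemma 6. By (3), (8) and (10), the second sums to at most $W+1002\,\Gamma+2L$. Multiply by the $\mathcal O(\iota D)$ blocks, and bound the third term by Lemma 4(c). ∎

**Proof of Theorem 4.** Fix $q\in\Delta(P)$ and an epoch $I$. Let $I^-$ be $I$ without its last episode, and suppose first that $I^-$ is nonempty. No alarm was raised at the end of $I^-$, so the auditor's potential was at most $2$ at that time. Its exponent was
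$$Y'(p)=\sum_{t\in I^-}\hat\ell_t^\top(p-y_t)+\Lambda\sum_JH_J(p),$$
where the $\mathcal O(D)$ intervals $J$ partition $I^-$. On the cube $q+[0,\varepsilon]^d$, Lemma 4(a) bounds this by
$$\sum_{t\in I^-}\Big(\bar\ell_t^\top q-\hat\ell_t^\top y_t+\Lambda\max_i[h_{t,i}(q)]^+\Big)+\mathcal O(\Lambda D\kappa).$$
By Lemma 5, this quantity is at least $-2D/\eta'$. The last episode of $I$ has $\hat\ell_t^\top y_t\le2L$. So, whether or not $I^-$ is empty,
$$\sum_{t\in I}\big(\hat\ell_t^\top y_t-\bar\ell_t^\top q\big)\le\Lambda\sum_{t\in I}\max_i[h_{t,i}(q)]^++\mathcal O(D\Lambda\Gamma).$$

On a block $J$, by (1) and (10), the cost of the probe is
$$\sum_{t\in J}\hat\ell_t^\top(p_t-y_t)=\omega\,U_J(p^\diamond)\le500\Lambda\Gamma+L .$$
Sum these two bounds over epochs and blocks, and add the third bound of Lemma 4(c). The total error is $\mathcal O(\iota D\Lambda\Gamma)$, which proves the first claim. The second follows from part 2 of Lemma 1. ∎

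## D Omitted proofs of the lower bounds

**Proof of Theorem 5.** Let $q$ and $i$ attain $W$, and let $I=\{t:h_{t,i}(q)>0\}$. Damp all other constraints by the factor $0$. On $I$, damp constraint $i$ by the factor $W/\sum_{t\in I}h_{t,i}(q)\le1$, and leave it unchanged elsewhere.

Write $h'_t$ for the damped excess cost of constraint $i$. The positive parts of $h'_t(q)$ sum to $W$, and its negative parts sum to at least $W$. So $q$ is feasible on average.

On $I$, let the reward vector equal the damped mean cost vector of constraint $i$. Let it be zero elsewhere. Then
$$R_T\ge\sum_{t\in I}\big(h'_t(q)-h'_t(q_t)\big)\ge W-V_T .\qquad∎$$

**Proof of Theorem 6.** Take a chain of $L$ decision states, numbered $1,\dots,L$, with two actions each. Let $\alpha=L/2$ and $\beta=wL/T\le1/2$. Draw a *correct* action at each state and signs $\sigma_1,\dots,\sigma_T\in\{\pm1\}$, all uniformly and independently. The family consists of all outcomes of this draw.

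Split the episodes into $L$ stages of equal length. In an episode $t$ of stage $k$:

- The correct action earns reward $1$ at each state $j<k$. All other rewards are $0$.
- Costs are independent Bernoulli variables. The wrong action has mean $\frac12-\beta$ at states $j<k$, and mean $\frac12+\beta\sigma_t$ at state $k$. All other means are $\frac12$.

Let $z_j(q)$ be the probability that $q$ takes the wrong action at state $j$. Then
$$h_t(q)=\beta\Big(\sigma_tz_k(q)-\sum_{j<k}z_j(q)\Big).$$
A deterministic policy can have $h_t>0$ only in the stage of its first wrong action. Its positive violation is thus at most $\beta T/L=w$. By convexity, the same holds for every policy, so $W\le w$.

The correct policy has $h_t=0$ and collects every reward. Hence, with $k(t)$ the stage of episode $t$,
$$R_T=\sum_t\sum_{j<k(t)}z_j(q_t).$$

Once $\sigma_t$ is averaged out, the cost observed at state $k$ during stage $k$ is a fair coin under either action. So the learner's history through stage $k$ is independent of the correct action at state $k$, and $\mathbb E z_{k(t)}(q_t)=1/2$. Also, $\sigma_t$ is independent of the pair formed by $q_t$ and the correct actions. Therefore
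$$\mathbb E V_T\ge\sum_t\mathbb E\big[\mathbf 1\{\sigma_t=1\}\,h_t(q_t)\big]=\frac\beta2\Big(\frac T2-\mathbb E R_T\Big)\ge\frac{\beta T}8=\frac{dw}{16}.$$
Some member of the family attains at least this average. ∎

**Proof of Theorem 7.** Let $N$ be the expected total probability of the second action over the first $n$ episodes. The instances agree on these episodes, so $N$ is the same in both. In instance 0, $\mathbb E_0V_T\ge\beta(2N-n)$. In instance 1, the second action is feasible on average, so $\mathbb E_1R_T\ge n-N$. Hence $\mathbb E_0V_T+2\beta\,\mathbb E_1R_T\ge\beta n=W_1$. ∎

## E Auxiliary lemmas from existing works

In Facts 1 and 2, $\mu$ is a probability measure with a log-concave density and mean $\bar v$.

**Fact 1** (Grünbaum's inequality; Lovász and Vempala, 2007). Every closed halfspace containing $\bar v$ has probability at least $1/e$.

**Fact 2** (Karlin et al., 1961, applied to a one-dimensional marginal). If $\varphi$ is linear and nonnegative on the support of $\mu$, then $\mathbb E_\mu\varphi^k\le k!\,\varphi(\bar v)^k$ for all integers $k\ge1$. Consequently, $\mathbb E_\mu e^\varphi\le1/(1-\varphi(\bar v))$ when $\varphi(\bar v)<1$.

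**Fact 3** (Weissman et al., 2003). The empirical distribution of $n$ independent samples from a distribution on $k$ points is at $\ell_1$ distance at least $b$ from it with probability at most $2^ke^{-nb^2/2}$.
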